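# MuonGrid: Near-Tight Bounds on the Cost of Sharding for Noiseless Block-Periodic Optimization with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-periodic variants of Muon update the shards of each weight matrix independently on an $r\times c$ device grid and synchronize every $p$ steps. Their guarantees lose a factor of up to $rc$ in the number of steps. We determine how much of this loss is unavoidable for nonconvex objectives with initial gap $\Delta$, $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian in the spectral norm. For small $\varepsilon$ and polynomially large layers, the optimal number of steps needed to reach nuclear gradient norm $\varepsilon$ is
$$\widetilde\Theta\big(\min\{p,\sqrt{r+c}\,\}\cdot \Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}\big).$$
Our model has no sampling noise. Queries are bounded, synchronized steps return exact gradients, and local steps return gradients with a small adversarial error. The upper bound combines a short curvature profiling phase with shard-local updates, and it covers every assignment of layers to spectral or max-norm geometry. The lower bound holds for all randomized methods, with unlimited memory and computation. In this setting, infrequent synchronization of $M$ devices costs a factor $M^{1/2}$ under one-dimensional sharding and only $M^{1/4}$ on a square grid.

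## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix with the linear minimization oracle (LMO) of the spectral norm. When the matrix is sharded across devices, evaluating this oracle requires communication. MuonBP (Khaled et al., 2025) therefore applies it to each shard separately and gathers the matrix once every $p$ steps. On an $r\times c$ grid, the spectral norm can exceed the largest shard norm by a factor $\sqrt{rc}$, and this ratio enters the convergence rate.

MuonMix (Anonymous, 2026) treats the ratio as a basic limitation of local spectral updates. It profiles the curvature of each layer and moves some layers to sign updates, which sharding does not affect. Both its convergence bound and its selection rule contain the factor $\sqrt{rc}$.

That factor comes from an upper bound for one algorithm. It leaves open what sharding costs when the devices use their local steps as well as possible. We answer this question for objectives with a Lipschitz Hessian. We work without sampling noise, which is also the setting in which MuonMix derives its selection rule.

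**Our approach.** A comparison of norms pays for the row partition and the column partition together. A fixed Hessian, however, is dominated by the *sum* of a left multiplication and a right multiplication. Making the first shard-local costs a factor $r$, and making the second shard-local costs a factor $c$, so the two costs add. Momentum then takes the square root of their sum.

For the lower bound, we build an objective on which each device sees the sum of a shared high-curvature component and a private low-curvature component. A device cannot separate the two by itself, and one synchronization is worth only $O(\sqrt{r+c})$ local steps.

Write $T_\star=\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$. In the oracle model of Definition 1, we prove the following.

- **An algorithm.** MuonGrid needs $\widetilde O(\sqrt{r+c}\,T_\star+p\,rc\,\Delta\rho^{1/2}\varepsilon^{-3/2})$ steps (Theorem 1). Layers may be coupled arbitrarily.
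- **A lower bound.** For small $\varepsilon$ and large layers, every method that takes $T$ steps, of which $T_{\rm full}$ are synchronized, satisfies $T+\sqrt{r+c}\,T_{\rm full}=\Omega(\sqrt{r+c}\,T_\star)$ (Theorem 2). This gives the tight rate in the abstract (Corollary 1).
- **The mixed case.** Suppose the spectral and max-norm layers have separate smoothness constants. For long periods, small $\varepsilon$ and large layers, the complexity is governed by $(r+c)L_{\rm mu}+L_{\rm sg}$ (Corollary 2).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Distributed Muon.** The noiseless analysis of MuonBP gives $O(\min\{p,rc\}L\Delta\varepsilon^{-2})$ steps. The bound for MuonMix has a factor $rc$ on its spectral layers. These analyses need no Hessian assumption and also cover stochastic gradients. Other approaches use low-rank communication (Ahn et al., 2025), synchronization triggered by scalar statistics (Shen & Li, 2026), or shard-local preconditioning (Fong et al., 2026). We know of no published matching bounds for the partition factor.

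**Acceleration under a Lipschitz Hessian.** In Euclidean space, the rate $T_\star$ is attained by Carmon et al. (2017), up to a logarithm, and by Li & Lin (2023). Converting these results to the nuclear norm loses a polynomial factor in the width. Xie et al. (2025) obtain convex acceleration in non-Euclidean geometry under a stronger, adaptive notion of smoothness. Our local update follows the online-to-nonconvex conversion of Cutkosky et al. (2023), with the extrapolated query point of Patitucci et al. (2025).

**Two-sided curvature bounds.** Domination of a bilinear form by left and right multiplications is the content of the noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985). Naor et al. (2014) give an algorithmic version for explicitly given forms. We need a version that uses few gradient queries, and we prove one directly.

**Lower bounds.** Zhou (2026) proved that $T_\star$ is optimal in Euclidean space using a block-chain construction. Zhang et al. (2026) and Zhou, Sugiyama & Suzuki (2026) extended this to randomized methods. We therefore claim nothing new for $r=c=1$ in Theorem 2. Our chain adapts Zhou's idea and the gates of Carmon et al. (2020). Our treatment of exact queries is in the spirit of the block Krylov reduction of Chewi et al. (2023). Chen et al. (2016) study partitioned features in Euclidean convex optimization. The new parts of our lower bound are the embedding across devices and the bound on the value of one synchronization.

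### 2.2 Preliminaries

**Problem setup.** Each layer belongs to a spectral group $\mathcal N$ or a max-norm group $\mathcal S$. We place all parameters in one block-diagonal matrix $X$. A layer in $\mathcal N$ is one block, and each entry of a layer in $\mathcal S$ is a $1\times1$ block. Let $\mathcal W$ be the space of such matrices. Its spectral and nuclear norms are exactly the mixed norms of MuonMix:
$$\|X\|=\max\Big\{\max_{\ell\in\mathcal N}\|X^\ell\|_{\rm sp},\ \max_{\ell\in\mathcal S}\|X^\ell\|_\infty\Big\},\qquad \|G\|_*=\sum_{\ell\in\mathcal N}\|G^\ell\|_{\rm nuc}+\sum_{\ell\in\mathcal S}\|G^\ell\|_1 .$$
We are given $f:\mathcal W\to\mathbb R$ with $f(0)-\inf f\le\Delta$. A point is *$\varepsilon$-stationary* if $\|\nabla f(X)\|_*\le\varepsilon$.

**Notation.** Let $n$ be the number of rows plus the number of columns of $X$. The rows are split into $r$ groups with coordinate projections $\Pi_i$, and the columns into $c$ groups with projections $\Pi'_j$. There are $M=rc$ devices, and device $(i,j)$ holds $\Pi_iX\Pi_j'$. The block norm $\|X\|_B=\max_{i,j}\|\Pi_iX\Pi'_j\|$ satisfies
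$$\|X\|_B\le\|X\|\le\sqrt M\,\|X\|_B. \tag{1}$$
For a positive semidefinite operator $P$, write $\|V\|_P^2=\langle V,PV\rangle$.

**Definition 1 (Sharded method).** The devices share a random seed and have unlimited memory and computation. At each step, every device uses its own information to choose its shard of a query $X$ with $\|X\|\le R_{\max}$.

- On a *local step*, each device receives its shard of some $G$ with $\|G-\nabla f(X)\|_*\le\delta$. The error may be adversarial.
- On a *full step*, the devices receive $\nabla f(X)$ exactly and pool all their information.

The output is computed from the pooled information and also has norm at most $R_{\max}$. A method has *period $p$* if its full steps are $p,2p,3p,\dots$.

The parameters $\delta$ and $R_{\max}$ limit the precision of local steps. Without such a limit, one device could encode its whole memory in the digits of a query, and another could read it from its gradient shard.

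## 3 Proposed Algorithm

### 3.1 Algorithm Description

A *two-sided preconditioner* is an operator $PV=AV+VB$ on $\mathcal W$, given by matrices $A,B\succeq0$ with the block structure of $\mathcal W$. Its cost is $\operatorname{cost}(P)=\operatorname{tr}A+\operatorname{tr}B$, so that
$$\|V\|_P^2\le \operatorname{cost}(P)\,\|V\|^2. \tag{2}$$
Its *localization* is
$$\bar PV=r\sum_i\Pi_iA\Pi_i\,V+c\sum_jV\,\Pi_j'B\Pi_j'. \tag{3}$$
This operator acts on each shard separately. Cauchy–Schwarz gives $\|A^{1/2}V\|_F^2\le r\sum_i\|A^{1/2}\Pi_iV\|_F^2$, and likewise for $B$. Hence
$$P\preceq\bar P,\qquad \operatorname{cost}(\bar P)\le (r+c)\operatorname{cost}(P). \tag{4}$$

Let $q=2\max\{2,\lceil\log_2n\rceil\}$ and $\psi(X)=\frac12\|X\|_q^2$, where $\|\cdot\|_q$ is the Schatten norm. MuonGrid runs in epochs. Each epoch profiles the Hessian and then takes preconditioned local steps. Every full step refreshes a correction $\Omega$, which penalizes the spectral norm of the displacement.

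**Algorithm 1: MuonGrid**

Set $R=\sqrt{\varepsilon/(7\rho)}$ and $x=0$. Repeat for at most $76\Delta\rho^{1/2}\varepsilon^{-3/2}$ epochs:

1. *Profiling, on full steps only.* Run Algorithm 2 (Appendix A.2) at $x$ to obtain $P$. Form $\bar P$ by (3), and set
$$K=\max\Big\{16qM,\ \Big\lceil \tfrac4p\sqrt{\operatorname{cost}(\bar P)/(\rho R)}\Big\rceil\Big\},\qquad \tau=Kp,\qquad \eta=R/\tau .$$
2. Set $y_0=v_0=\Omega=0$. For $t=1,\dots,\tau$:
   - Put $w_t=y_{t-1}+v_{t-1}/2$. Query $x+w_t$, receive $G_t$, and put $h_t=G_t+\Omega$.
   - Compute, separately on each shard,
   $$v_t=\arg\min_{\|v\|_B\le\eta}\ \langle h_t,v\rangle+\tfrac12\|v-v_{t-1}\|_{\bar P}^2,\qquad y_t=y_{t-1}+v_t .$$
   - If $p\mid t$ and $\|y_t\|\ge R$, set $x\leftarrow x+y_t$ and begin the next epoch.
   - If $p\mid t$ and $\|y_t\|<R$, set $\Omega\leftarrow\rho R\,\nabla\psi(y_t)$.
3. If $\|\frac1\tau\sum_th_t\|_*<\rho R^2/2$, return $x+\frac1\tau\sum_tw_t$. Otherwise set $x\leftarrow x+y_\tau$.

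If no epoch returns a point, return $x$.

**Communication cost.** Local steps need no optimizer communication. Without its quadratic term, the local update is the blockwise LMO of MuonMix. A full step gathers and scatters a constant number of parameter-sized matrices. The diagonal blocks of $A$ and $B$ are distributed once per epoch. We count steps and synchronizations, and we assume that the convex subproblems are solved exactly.

### 3.2 Convergence Analysis

**Assumption 1 (Smoothness).** *For all $X,Y$, $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$.*

**Assumption 2 (Lipschitz Hessian).** *The function $f$ is twice differentiable, and for all $X,Y,V$, $\|(\nabla^2f(X)-\nabla^2f(Y))V\|_*\le\rho\|X-Y\|\|V\|$.*

Define
$$\kappa=\frac{L}{\sqrt{\rho\varepsilon}},\qquad E=\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}},\qquad\text{so that}\qquad T_\star=\sqrt\kappa\,E .$$

**Theorem 1 (Convergence of MuonGrid).** *Suppose Assumptions 1 and 2 hold, $E\ge1$, $\delta\le\varepsilon/(112\sqrt M)$ and $R_{\max}\ge60\Delta/\varepsilon$. Let $\zeta\in(0,\frac12]$ and $\iota=\log(nE/\zeta)$. With probability at least $1-\zeta$, Algorithm 1 returns an $\varepsilon$-stationary point. It has period $p$ and takes*
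$$O\Big(\iota\sqrt{r+c}\;T_\star+pE\,(M\iota+\iota^3)\Big) \tag{5}$$
*steps. Running its unsharded version ($r=c=p=1$) on the full steps alone gives the same guarantee in $O(p\,(\iota T_\star+\iota^3E))$ steps.*

**Theorem 2 (Lower bound).** *There are absolute constants $C,c_0>0$ with the following property. Let $\kappa\ge C(r+c)$, $E\ge C$, $\delta>0$ and $R_{\max}<\infty$. Suppose some layer in $\mathcal N$ has at least $n_0$ rows and columns in every shard, where $n_0$ is polynomial in $\kappa$, $E$, $\varepsilon/\delta$ and $R_{\max}\sqrt{\rho/\varepsilon}$.*

*Consider a sharded method that takes at most $T$ steps, of which at most $T_{\rm full}$ are full. Suppose it returns an $\varepsilon$-stationary point with probability at least $1/2$, for every $f$ with gap at most $\Delta$ satisfying Assumptions 1 and 2 and for all admissible errors. Then*
$$T+\sqrt{r+c}\;T_{\rm full}\ \ge\ c_0\sqrt{r+c}\;T_\star. \tag{6}$$
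*The bound remains true if each device may broadcast $b$ bits per local step and the full steps are chosen adaptively from common information. In that case $n_0$ is also polynomial in $b$.*

**Corollary 1 (Optimal rate at period $p$).** *Under the parameter and size conditions of both theorems, suppose also that $\kappa\ge (pM)^2$. Up to a factor $O(\log^3(nE))$, the optimal number of steps among methods of period $p$ is*
$$\min\{p,\sqrt{r+c}\,\}\cdot\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}.$$

**Discussions.** First, the shape of the grid matters. The earlier bounds depend on the grid only through $M=rc$. Corollary 1 separates a $1\times M$ layout, with factor $M^{1/2}$ at long periods, from a square layout, with factor $M^{1/4}$.

Second, the tradeoff has a threshold. By (6), any method with fewer than $c_0T_\star/2$ full steps already pays the whole factor $\sqrt{r+c}$. Once that factor is paid, almost all remaining synchronization can be removed. Taking $p=\lceil\sqrt{(r+c)\kappa}/M\rceil$ in (5) gives $\widetilde O(\sqrt{r+c}\,T_\star+ME)$ steps, of which $\widetilde O(ME)$ are full. On a fixed grid, the fraction of full steps is then $O(\varepsilon^{1/4})$.

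Third, Theorem 2 places no span or linearity restriction on the method. It covers momentum, error feedback, learned preconditioners and scalar synchronization triggers.

### 3.3 Mixed Layer Assignments

The partition factor applies only to the spectral layers. Write $V=V^{\rm mu}+V^{\rm sg}$ for the parts of $V$ in $\mathcal N$ and $\mathcal S$.

**Corollary 2.** *Replace Assumption 1 by*
$$|\langle V,\nabla^2f(X)V\rangle|\le L_{\rm mu}\|V^{\rm mu}\|^2+L_{\rm sg}\|V^{\rm sg}\|^2,\qquad L_{\rm mu},L_{\rm sg}>0,$$
*and put $T_{\rm mix}=\Delta\big((r+c)L_{\rm mu}+L_{\rm sg}\big)^{1/2}\rho^{1/4}\varepsilon^{-7/4}$.*

*(a) Under the other conditions of Theorem 1, $O(\iota T_{\rm mix}+pE(M\iota+\iota^3))$ steps suffice.*

*(b) Suppose $p\ge\sqrt{r+c}$, $\delta>0$, $R_{\max}<\infty$, $E\ge C$ and $\min\{L_{\rm mu},L_{\rm sg}\}\ge C(r+c)\sqrt{\rho\varepsilon}$, for a large absolute constant $C$. If each group contains a layer that is polynomially large in the sense of Theorem 2, then every method of period $p$ needs $\Omega(T_{\rm mix})$ steps.*

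In this regime, sharding multiplies the effective smoothness of the spectral layers by $r+c$ and leaves that of the max-norm layers unchanged. Different assignments measure stationarity in different norms, so the corollary does not by itself rank assignments.

## 4 Conclusion

For noiseless objectives with a Lipschitz Hessian, at high accuracy and in high dimension, block-periodic communication costs a factor $\min\{p,\sqrt{r+c}\}$, up to logarithms. The result concerns oracle complexity, and we report no experiments. Three cases remain open: stochastic gradients, the regime $\kappa<(pM)^2$, and local errors $\delta$ so small relative to the layer size that Theorem 2 does not apply.

# Appendix

## A Proof of Theorem 1

### A.1 The Smoothed Spectral Norm

Put $k=q/2$ and $d=\dim\mathcal W$. Then $n^{2/q}\le2$ and $d\le n^2\le4^k$. For $X\ne0$, define the two-sided preconditioner
$$Q_XV=\tfrac{q-1}2\,\|X\|_q^{2-q}\Big((XX^\top)^{k-1}V+V(X^\top X)^{k-1}\Big).$$

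**Lemma A.1.** *We have $\langle\nabla\psi(X),X\rangle=2\psi(X)\ge\|X\|^2$ and $\|\nabla\psi(X)\|_*\le2\|X\|$. For $X\neq0$, we have $0\preceq\nabla^2\psi(X)\preceq Q_X$ and $\operatorname{cost}(Q_X)\le2q$. Consequently,*
$$\psi(X+V)\le\psi(X)+\langle\nabla\psi(X),V\rangle+q\|V\|^2. \tag{A.1}$$

*Proof.* The function $\psi$ is convex and $C^1$, and it is smooth away from $0$. Its gradient is $\|X\|_q^{2-q}X(X^\top X)^{k-1}$. This gives the first claim. Hölder's inequality gives $\|\nabla\psi(X)\|_*\le n^{1/q}\|X\|_q\le2\|X\|$.

Let $\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and $\phi(X)=\|X\|_q^q=\frac12\operatorname{tr}\hat X^q$. The weighted AM–GM inequality in an eigenbasis of $\hat X$ gives
$$D^2\phi[V,V]=\frac q2\sum_{i=0}^{q-2}\operatorname{tr}(\hat X^i\hat V\hat X^{q-2-i}\hat V)\le\frac{q(q-1)}2\operatorname{tr}(\hat X^{q-2}\hat V^2).$$
Since $t\mapsto t^{2/q}$ is concave,
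$$D^2\psi[V,V]\le\tfrac1q\phi^{2/q-1}D^2\phi[V,V]\le\langle V,Q_XV\rangle .$$
Hölder's inequality gives $\operatorname{cost}(Q_X)\le(q-1)n^{2/q}\le2q$. Finally, (A.1) follows from (2) by integrating along the segment. □

### A.2 Curvature Profiling

Fix $x$ and a failure probability $\zeta'\in(0,\frac12]$. Put
$$H=\nabla^2f(x),\qquad m=\lceil250\ln(2k16^k/\zeta')\rceil,\qquad \vartheta^2=4^{-k}/(500d).$$
For the current preconditioner $P$, write $N=P^{-1/2}HP^{-1/2}$.

**Algorithm 2: Profiling**

Start from $P=L\cdot\mathrm{Id}$. Perform $k$ stages. A stage consists of $m$ rounds of the following two operations, followed by $P\leftarrow P/2$.

1. Draw independent standard Gaussians $g,g'\in\mathcal W$, and set $Z=P^{-1/2}(N^kg+\vartheta g')$. Compute each product with $H$ by a finite difference of gradients on a full step.
2. Set $W=\arg\min_{W'}\frac12\|Z-W'\|_P^2+L\psi(W')$, and update $P\leftarrow P+LQ_W$.

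**Lemma A.2.** *Algorithm 2 uses at most $k^2m+1$ full steps and returns $P$ with $\operatorname{cost}(P)\le(1+2qm)L$. For a sufficiently small finite-difference step, $-P\preceq H\preceq P$ with probability at least $1-\zeta'$.*

*Proof.* Each of the $km$ rounds uses $k$ products with $H$. The initial cost is at most $nL$. Each stage adds at most $2qmL$ and then halves the total. This proves the first two claims.

For the last claim, assume first that the products with $H$ are exact. Initially $\|N\|_{\rm op}\le1$, by Assumption 1. We show that a stage starting with $\|N\|_{\rm op}\le1$ reaches $\|N\|_{\rm op}\le1/2$ with high probability. The halving then preserves $\|N\|_{\rm op}\le1$.

Let $\Phi=\operatorname{tr}N^{2k}$. Condition on the past, and mark quantities after the next round with $+$.

*Step 1: the potential does not increase.* We have $N^+=O^\top NO$ for the contraction $O=P^{1/2}(P^+)^{-1/2}$. In particular, $\|N^+\|_{\rm op}\le1$. Let $e_i$ be an orthonormal eigenbasis of $N^+$. Jensen's inequality and $\|Oe_i\|_F\le1$ give
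$$\Phi^+=\sum_i\langle Oe_i,NOe_i\rangle^{2k}\le\operatorname{tr}(OO^\top N^{2k})\le\Phi. \tag{A.2}$$

*Step 2: Gaussian integration by parts.* The vector $z=P^{1/2}Z$ is Gaussian with covariance $\Sigma=N^{2k}+\vartheta^2I$. The optimality condition for $W$ is
$$P(Z-W)=L\nabla\psi(W).$$
The map $z\mapsto P^{1/2}W$ is a proximal map, so it is $1$-Lipschitz. Away from $0$, its Jacobian is
$$P^{1/2}\big(P+L\nabla^2\psi(W)\big)^{-1}P^{1/2}\succeq OO^\top,$$
by Lemma A.1. Gaussian integration by parts and (A.2) therefore give
$$\mathbb E\langle Z,PW\rangle\ge\mathbb E\operatorname{tr}(OO^\top\Sigma)\ge\mathbb E\Phi^+.$$
Define
$$\mu=\|Z\|_P^2-\langle Z,PW\rangle=\|Z-W\|_P^2+2L\psi(W),$$
where the second equality uses the optimality condition. Then
$$\mathbb E\Phi^+\le\operatorname{tr}\Sigma-\mathbb E\mu. \tag{A.3}$$

*Step 3: a lower bound on $\mathbb E\mu$.* The optimality condition also gives
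$$\|Z\|_P^2=\|W\|_P^2+4L\psi(W)+\|Z-W\|_P^2 .$$
Hence $\|W\|_P\le\|Z\|_P$ and $L\|W\|^2\le\min\{\mu,\|Z\|_P^2\}$.

Let $Z'=P^{-1/2}\operatorname{sgn}(N)z$, with $\operatorname{sgn}0=1$. It has the same law as $Z$. Define $W'$ and $\mu'$ from $Z'$. We use $\|N\|_{\rm op}\le1$ for the first two terms below and Assumption 1 for the third:
$$\begin{aligned}\langle Z',HZ\rangle&=\langle Z',H(Z-W)\rangle+\langle Z'-W',HW\rangle+\langle W',HW\rangle\\&\le\|Z'\|_P\sqrt\mu+2\|Z\|_P\sqrt{\mu'}.\end{aligned}$$
The left side has expectation $\operatorname{tr}(|N|\Sigma)$. By Cauchy–Schwarz,
$$\operatorname{tr}|N|^{2k+1}\le3\sqrt{\operatorname{tr}\Sigma\cdot\mathbb E\mu}. \tag{A.4}$$

*Step 4: contraction.* Suppose $\Phi>4^{-k}$. The power mean inequality gives
$$\operatorname{tr}|N|^{2k+1}\ge\Phi\,(\Phi/d)^{1/(2k)}\ge\Phi/4 .$$
Also $\operatorname{tr}\Sigma\le1.002\,\Phi$. Thus (A.4) gives $\mathbb E\mu\ge\Phi/145$, and (A.3) gives $\mathbb E\Phi^+\le(1-\frac1{250})\Phi$.

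The potential starts a stage at no more than $d$ and never increases. After $m$ rounds we therefore have $\mathbb E[\Phi\,\mathbf 1\{\Phi>4^{-k}\}]\le d\,e^{-m/250}$, and so
$$\Pr(\Phi>4^{-k})\le16^ke^{-m/250}\le\zeta'/(2k).$$
If $\Phi\le4^{-k}$, then $\|N\|_{\rm op}\le1/2$. All $k$ stages thus succeed with probability at least $1-\zeta'/2$.

*Step 5: finite differences.* By Assumption 2, the quotient $(\nabla f(x+sV)-\nabla f(x))/s$ is within $\rho s\|V\|^2/2$ of $HV$ in Frobenius norm. We always have $P\succeq2^{-k}L\cdot\mathrm{Id}$. For any $\xi>0$, we can therefore choose $s$ so that each product $Nv$ has error at most $\xi\|v\|_F$, and so that $\|sV\|\le R$.

While $\|N\|_{\rm op}\le1$, the error in $N^kg$ is at most $((1+\xi)^k-1)\|g\|_F$. This error does not depend on $g'$. Because of the term $\vartheta g'$, it changes the law of $Z$ by at most $((1+\xi)^k-1)\sqrt d/\vartheta$ in total variation. Choose $\xi$ to make this at most $\zeta'/(2km)$, and couple the exact and inexact runs round by round. □

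### A.3 Descent Analysis for One Epoch

**Lemma A.3.** *Suppose $H=\nabla^2f(x)\preceq\bar P$ and $\delta\le\varepsilon/(112\sqrt M)$. Then the epoch either returns an $\varepsilon$-stationary point or decreases $f$ by at least $\rho R^3/4$.*

*Proof.* By (1), $\|v_t\|\le\sqrt M\eta$. One period therefore moves $y$ by at most $\sqrt MR/K\le R$. Every executed period starts with $\|y\|<R$, so all points $y_t$ and $w_t$ have norm at most $2R$.

Put $d_t=v_t-v_{t-1}$. Integrate $\nabla f$ from $x+y_{t-1}$ to $x+y_t$, and compare it with $\nabla f(x+w_t)$. The Hessian differs from $H$ by at most $2\rho R$ on this region, so
$$f(x+y_t)-f(x+y_{t-1})\le\langle G_t,v_t\rangle+\tfrac12\langle v_t,Hd_t\rangle+\delta\sqrt M\eta+3\rho RM\eta^2. \tag{A.5}$$

Let $t'$ be a multiple of $p$ reached in the epoch, and let $\|u\|\le\eta$. By (1), $u$ is feasible for the local update. The following sums run over $t\le t'$.

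The optimality conditions of the local updates telescope to
$$\sum\langle h_t,v_t-u\rangle\le\tfrac12\|u\|_{\bar P}^2-\tfrac12\|v_{t'}-u\|_{\bar P}^2-\tfrac12\sum\|d_t\|_{\bar P}^2. \tag{A.6}$$
The curvature terms also telescope:
$$\begin{aligned}\sum\tfrac12\langle v_t,Hd_t\rangle&=\tfrac14\langle v_{t'},Hv_{t'}\rangle+\tfrac14\sum\langle d_t,Hd_t\rangle\\&\le\tfrac12\|u\|_{\bar P}^2+\tfrac12\|v_{t'}-u\|_{\bar P}^2+\tfrac14\sum\|d_t\|_{\bar P}^2.\end{aligned} \tag{A.7}$$
Applying (A.1) once per period gives
$$\rho R\,\psi(y_{t'})\le\sum\langle h_t-G_t,v_t\rangle+\rho R^3qM/K. \tag{A.8}$$

Sum (A.5), add (A.8), and use (A.6), (A.7) and (2). We obtain
$$f(x+y_{t'})-f(x)+\rho R\,\psi(y_{t'})\le\sum\langle h_t,u\rangle+\mathrm{Err}, \tag{A.9}$$
where
$$\mathrm{Err}=\frac{\operatorname{cost}(\bar P)R^2}{\tau^2}+\frac{\rho R^3qM}K+\frac{3\rho R^3M}\tau+\delta\sqrt MR .$$
Each of these four terms is at most $\rho R^3/16$, so $\mathrm{Err}\le\rho R^3/4$. Write $\bar h$ and $\bar w$ for the averages in line 3 of Algorithm 1.

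*Case 1: the epoch ends with $\|y_{t'}\|\ge R$.* Take $u=0$ in (A.9). Since $\psi(y_{t'})\ge R^2/2$, the decrease is at least $\rho R^3/4$.

*Case 2: line 3 is reached and $\|\bar h\|_*\ge\rho R^2/2$.* Choose $u$ with $\|u\|\le\eta$ and $\langle\bar h,u\rangle=-\eta\|\bar h\|_*$. The sum in (A.9) equals $-R\|\bar h\|_*$, so the decrease is again at least $\rho R^3/4$.

*Case 3: the epoch returns a point.* On the ball of radius $2R$, the gradient is within $2\rho R^2$ of its linearization at $x$. Hence $\nabla f(x+\bar w)$ is within $4\rho R^2$ of the average of the $\nabla f(x+w_t)$. Lemma A.1 gives $\|\Omega\|_*\le2\rho R^2$ throughout the epoch. Therefore
$$\|\nabla f(x+\bar w)\|_*\le\|\bar h\|_*+\delta+6\rho R^2\le7\rho R^2=\varepsilon.\qquad\square$$

### A.4 Completing the Proof

Use Lemma A.2 with $\zeta'=\zeta/(76E)$. By (4) and a union bound, $H\preceq\bar P$ holds in every epoch with probability at least $1-\zeta$. By Lemma A.3, at most $4\Delta/(\rho R^3)<75E$ epochs then end without returning. The algorithm thus returns an $\varepsilon$-stationary point within its epoch limit. All queries have norm at most $2R\cdot76E\le60\Delta/\varepsilon$.

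Profiling takes $O(\iota^3)$ periods per epoch and gives $\operatorname{cost}(\bar P)=O((r+c)L\iota^2)$. Since $\rho R=\sqrt{\rho\varepsilon/7}$,
$$\tau=O\big(\iota\sqrt{(r+c)\kappa}+pM\iota\big).$$
Multiplying by $76E$ gives (5).

For the last assertion, the devices can execute one step of the unsharded algorithm on each full step, using their pooled information. □

## B Proof of Theorem 2

The letters $h,k,m,w,K,\Phi$ have new meanings in this appendix. Transposing if necessary, assume $c\ge r$.

### B.1 The Chain

Let $m=8h$, and index the coordinates of $\mathbb R^m$ by the cycle $\mathbb Z_m$. Write $|i|$ for the distance from $i$ to $0$. Let $\mathsf S$ be the cyclic shift, and put
$$\mathsf D=I-\mathsf S,\qquad \mathsf K=I+m^2\mathsf D^\top\mathsf D .$$
Let $\mathbf b$ and $\mathbf a$ be the unit vectors proportional to the indicators of $\{|i|\le h\}$ and $\{|i|\ge3h\}$, respectively.

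The matrix $\mathsf K$ fixes constant vectors. Its other eigenvalues are at least $1+4m^2\sin^2(\pi/m)\ge17$. Both supports have more than $m/4$ elements, so
$$\mathbf a^\top\mathsf K^{-1}\mathbf b\ge\tfrac14-\tfrac1{17}>\tfrac16,\qquad\mathbf a^\top\mathsf K^{-1}\mathbf a\ge\tfrac14. \tag{B.1}$$

Set $\theta=1/40$ and $\Phi(t)=\pi/2+\arctan t$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$. Let $k>K$. For $Z\in\mathbb R^{m\times k}$ with columns $z_s$, put $u_s=\mathbf a^\top z_s$, $v_s=\mathbf b^\top z_s$ and $u_0=1$. Define
$$F(Z)=\tfrac12\langle Z,\mathsf KZ\rangle-\sum_{s=1}^K\Psi(u_{s-1})\Phi(v_s).$$
The columns beyond $K$ are decoys. They will absorb the information gained from exact queries.

We have $F(0)-\inf F\le\pi K$. The summands depend on disjoint pairs of orthonormal coordinates. The second and third derivatives of their sum therefore have Euclidean operator norm at most an absolute constant $C_F$.

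**Lemma B.1.** *If $u_K<2\theta$, then $\|\mathsf K^{-1/2}\nabla F(Z)\|_F>\theta$.*

*Proof.* Let $s\ge1$ be the first index with $u_s<2\theta$. Then $\Psi(u_{s-1})=1$. Column $s$ of the gradient is
$$g=\mathsf Kz_s-\alpha\mathbf b-\beta\mathbf a,\qquad \alpha=\frac1{1+v_s^2},\quad\beta\ge0 .$$
Suppose $\|\mathsf K^{-1/2}g\|_2\le\theta$. From $z_s=\mathsf K^{-1}(g+\alpha\mathbf b+\beta\mathbf a)$ and (B.1), we get $2\theta>u_s\ge(\alpha+\beta)/6-\theta$. Hence $\alpha+\beta<0.45$. It follows that $|v_s|\le\alpha+\beta+\theta<1$, which gives $\alpha>1/2$. This is a contradiction. □

Write a *level* as $\ell=2h(s-1)+t$ with $0\le t<2h$. Let $\mathcal Z_\ell$ consist of the matrices whose first $s-1$ columns are arbitrary, whose column $s$ is supported on $\{|i|\le h+t\}$, and whose other columns vanish. For a subspace $\Xi\subseteq\mathbb R^k$, put
$$\mathcal Y_\ell=\mathcal Z_\ell+\{Z:\text{every row of }Z\text{ lies in }\Xi\}.$$
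Fix $\varrho\ge1$. Call $\Xi$ *good* if $\|\xi_{\le K}\|_2\le(\theta/\varrho)\|\xi_{>K}\|_2$ for all $\xi\in\Xi$.

**Lemma B.2.** *Suppose $\Xi$ is good, $\ell<2hK$, $Z\in\mathcal Y_\ell$ and $\|Z\|_F\le\varrho$. Then $u_K\le\theta$ and $\nabla F(Z)\in\mathcal Y_{\ell+1}$.*

*Proof.* Write $Z=Z_1+Z_2$ as in the definition of $\mathcal Y_\ell$, and put $\xi=Z_2^\top\mathbf a\in\Xi$. For $s\le s'\le K$, we have $u_{s'}=\xi_{s'}$. Also $\xi_{>K}=(Z^\top\mathbf a)_{>K}$ has norm at most $\varrho$. Hence $|u_{s'}|\le\theta$.

Only the first $s$ nonlinear summands then contribute to the gradient, and their gradients lie in $\mathcal Z_\ell$. Finally, $\mathsf K\mathcal Y_\ell\subseteq\mathcal Y_{\ell+1}$. □

### B.2 Embedding the Chain Across Devices

Put
$$w=\lceil\sqrt c\,\rceil,\qquad\mathsf C=\frac1w\sum_{i=0}^{w-1}\mathsf S^i,\qquad\mathsf C_0=(I-\mathsf C^\top\mathsf C)^{1/2}.$$
Let $\mathcal H=\mathbb R^{(c+1)m\times k}$, viewed as $c+1$ stacked copies of $\mathbb R^{m\times k}$ numbered $0,\dots,c$. For $1\le j\le c$, define $J_jZ\in\mathcal H$ to have $\mathsf C_0Z$ in copy $0$, $\mathsf CZ$ in copy $j$, and zeros elsewhere. Copy $0$ is shared, and copy $j$ is private to device $j$. Then
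$$J_j^\top J_j=I,\qquad J_j^\top J_{j'}=I-\mathsf C^\top\mathsf C\ \ (j\ne j'),\qquad J_j^\top J_{j'}\mathcal Z_\ell\subseteq\mathcal Z_{\ell+w}. \tag{B.2}$$

Identify $\mathcal H$ with a subspace of $\mathbb R^{n_0}$, so that $J_j^\top$ vanishes on $\mathcal H^\perp$. In the large spectral layer, fix $n_0$ rows from the first row group and one column from each column group. Let $x_j\in\mathbb R^{n_0}$ be the resulting vector held by device $(1,j)$, which we call device $j$. For an orthogonal matrix $U$, define
$$\mathcal JX=\frac1c\sum_{j=1}^cJ_j^\top U^\top x_j .$$

**Lemma B.3.** *If $m\ge2c$, then for all $X$ and $G$,*
$$\|\mathcal JX\|_F\le\|X\|,\qquad\|\mathsf D\mathcal JX\|_F\le\frac{4\|X\|}{\sqrt c},\qquad\|\mathsf K^{-1/2}G\|_F\le2\|\mathcal J^*G\|_*.$$

*Proof.* The first bound follows from $\|x_j\|_2\le\|X\|$.

For the second, write $\mathcal JX=\mathsf C_0Y_0+\mathsf C^\top Y_1$. Here $Y_0$ is copy $0$ of $U^\top(\frac1c\sum_jx_j)$, and $Y_1$ is the average over $j$ of copy $j$ of $U^\top x_j$. The spectral norm gives $\|Y_0\|_F\le\|X\|/\sqrt c$, while $\|Y_1\|_F\le\|X\|$. Now use $\|\mathsf D\|\le2$ and $\|\mathsf D\mathsf C^\top\|=\|I-\mathsf S^w\|/w\le2/w$.

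For the third, the nonzero columns of $\mathcal J^*G$ are $UJ_jG/c$. Their Gram matrix is
$$c^{-2}\big(\|\mathsf C_0G\|_F^2\,\mathbf 1\mathbf 1^\top+\|\mathsf CG\|_F^2\,I\big).$$
Its least eigenvalue and its trace give
$$\|\mathcal J^*G\|_*\ge\max\{\|\mathsf CG\|_F,\ \|G\|_F/\sqrt c\}.$$
We can write $I-\mathsf C=\mathsf D\mathsf B$ with $\|\mathsf B\|\le w$, and we have $\|\mathsf K^{-1/2}\mathsf D\|\le1/m$. Thus
$$\|\mathsf K^{-1/2}G\|_F\le\|\mathsf CG\|_F+(w/m)\|G\|_F .$$
Since $w/m\le1/\sqrt c$, the bound follows. □

The hard objective is
$$f_U(X)=\lambda F(\mathcal JX/\sigma),\qquad\sigma=\sqrt{80C_F\varepsilon/\rho},\qquad\lambda=80\varepsilon\sigma .$$
Take $K=\lfloor\Delta/(\pi\lambda)\rfloor$. Let $m$ be the largest multiple of $8$ such that
$$\lambda\sigma^{-2}(1+C_F+16m^2/c)\le L .$$
If the constant $C$ in Theorem 2 is large enough, then
$$m=\Theta(\sqrt{c\kappa}),\qquad m\ge2c,\qquad K=\Theta(E),\qquad K\ge16. \tag{B.3}$$
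By Lemma B.3, $f_U$ satisfies Assumptions 1 and 2, and its initial gap is at most $\Delta$. Lemmas B.1 and B.3 give
$$u_K(\mathcal JX/\sigma)<2\theta\quad\Longrightarrow\quad\|\nabla f_U(X)\|_*>\varepsilon. \tag{B.4}$$

### B.3 Progress of an Arbitrary Method

Set $\varrho=\max\{1,R_{\max}/\sigma\}$. Suppose, for a contradiction, that
$$T+2w(T_{\rm full}+1)<2hK. \tag{B.5}$$
Fix the method's seed, and treat its output as one additional full query. By truncation, we may assume that its step budgets and the bounds $\|x_j\|_2\le R_{\max}$ hold on every sequence of answers.

Draw $U$ from Haar measure. We define a simulated run and then show that its answers are admissible with high probability. The simulation reveals vectors $Uv$ or $U^\top x$, with $v$ and $x$ determined by its past. We use the following consequence of Haar invariance. If these revelations determine $U$ on a subspace $V$, then conditionally $U$ is a uniformly random isometry from $V^\perp$ onto $(UV)^\perp$.

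**Invariant.** Initially, and after each full step, the simulation has a level $\ell$ and subspaces $\Xi\subseteq\mathbb R^k$ and $V_0\subseteq\mathcal H^\perp$. It has revealed $U$ exactly on
$$V=\sum_jJ_j\mathcal Z_\ell+\{Y\in\mathcal H:\text{every row of }Y\text{ lies in }\Xi\}+V_0, \tag{B.6}$$
and its past determines the information of every device. Initially $\ell=0$ and $\Xi,V_0$ are zero. The simulation stops if $\Xi$ ceases to be good.

**Local steps.** Number the local steps before the next full step by $i=0,1,\dots$, and put
$$V_{j,i}=V+J_j\mathcal Z_{\ell+w+i}.$$
By (B.2),
$$J_j^\top V_{j,i}\subseteq\mathcal Y_{\ell+w+i},\qquad J_j\mathcal Y_{\ell+w+i+1}\subseteq V_{j,i+1}. \tag{B.7}$$
The shift by $w$ is needed only once here, because $J_j^\top J_j=I$.

At step $i$, the simulation reveals $U$ on $\sum_jV_{j,i}$ to itself and computes
$$\widetilde Z=\frac1{c\sigma}\sum_jJ_j^\top\operatorname{Proj}_{V_{j,i}}U^\top x_j .$$
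This point lies in the ball of radius $\varrho$ in $\mathcal Y_{\ell+w+i}$. Put
$$\delta'=\frac{\delta}{160\varepsilon(1+4m^2+C_F)} .$$
Round $\widetilde Z$ to a point $\widehat Z$ in a fixed $\delta'$-net of that ball. The net can be chosen inside the ball with at most $(1+2\varrho/\delta')^{mk}$ points. The simulated answer is
$$G=80\varepsilon\,\mathcal J^*\nabla F(\widehat Z).$$

Device $j$ receives $80\varepsilon\,UJ_j\nabla F(\widehat Z)/c$, and devices outside the first row receive zero. By Lemma B.2 and (B.7), the answer to device $j$ is determined by $\widehat Z$ and $U|_{V_{j,i+1}}$.

Call the list of net points and broadcast bits since the last full step the *transcript*. Condition on the past up to that full step. By induction, the query $x_j$ at step $i$ is a function of the transcript and of $U|_{V_{j,i}}$.

**Full steps.** Suppose the next full step comes after $i$ local steps. First reveal $U$ on $V'=\sum_jV_{j,i}$. This determines the information of all devices, and hence the query.

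Next reveal $U^\top x_1,\dots,U^\top x_c$ in order. The component of $U^\top x_j$ orthogonal to the currently known subspace, if nonzero, has a uniformly random direction there. Rescale it to an independent chi-distributed length, and add an independent standard Gaussian in the known subspace. This produces a standard Gaussian $\Gamma_j\in\mathbb R^{n_0}$ that is independent of the past. If the component is zero, draw $\Gamma_j$ independently. In both cases,
$$U^\top x_j\in V'+\operatorname{span}(\Gamma_1,\dots,\Gamma_j).$$

Add the rows of the $\mathcal H$-components of the $\Gamma_j$ to $\Xi$, and add their $\mathcal H^\perp$-components to $V_0$. With this enlarged $\Xi$, (B.2) gives
$$\mathcal JX/\sigma\in\mathcal Y_{\ell+2w+i}. \tag{B.8}$$
Replace $\ell$ by $\ell+2w+i+1$, and reveal $U$ on the new space (B.6). This space contains everything revealed so far. If $\Xi$ is good, Lemma B.2 shows that the exact gradient is now determined. The simulation returns it, and the invariant is restored.

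Each step thus raises the level by one, and each full step raises it by a further $2w$. By (B.5), every query, including the output, has level less than $2hK$.

**The decoy space stays good.** Let $k'=c(c+1)m(T+1)$. The space $\Xi$ is spanned by at most $k'$ independent standard Gaussian rows. Pad them with independent rows to exactly $k'$. Their span $\Xi'$ is a uniformly random subspace.

Put $\nu=\theta/\varrho$ and $k=\lceil80Kk'/\nu^2\rceil$. The projection from $\Xi'$ onto the first $K$ coordinates has expected squared Frobenius norm $Kk'/k$. By Markov's inequality, its operator norm is at most $\nu/2$ with probability at least $19/20$. On this event $\Xi'$ is good, and the simulation never stops.

**The local answers are admissible.** Condition on the past up to a full step, and fix a possible transcript and a pair $(j,i)$. Then $x_j$ is a function of $U|_{V_{j,i}}$. Given this restriction of $U$, the vector
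$$\omega_j=\operatorname{Proj}_{V_{j,i}^\perp}U^\top x_j$$
is uniform on a sphere of radius at most $\sigma\varrho$ in $V_{j,i}^\perp$.

We have $\dim V_{j,i}\le(c+1)mk+c(T+1)$, which is at most $n_0/2$ for large $n_0$. Apply concentration on the sphere to each of the $mk$ coordinates of $J_j^\top\omega_j$. This gives
$$\Pr\big(\|J_j^\top\omega_j\|_F>\sigma\delta'\big)\le2mk\exp\Big(-\frac{n_0\delta'^2}{4mk\varrho^2}\Big).$$

There are at most $\big((1+2\varrho/\delta')^{mk}2^{bM}\big)^T$ transcripts of each length. Take a union bound over transcripts, devices, steps and the at most $T+1$ intervals between full steps. Since $T<mK$ and $r+c\le\kappa$, an $n_0$ polynomial in the stated parameters makes the total probability at most $1/20$.

Outside this event, $\|\mathcal JX/\sigma-\widehat Z\|_F\le2\delta'$ on every local step. The gradient of $F$ is $(1+4m^2+C_F)$-Lipschitz, and $\|\mathcal J^*G\|_*\le\|G\|_F$ by duality. Every local answer therefore has error at most $\delta$.

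### B.4 Completing the Proof

Let the actual oracle follow the simulation until it stops or proposes an inadmissible answer. After that, let it answer exactly. This oracle is always admissible.

With probability at least $9/10$, the two runs coincide. On this event, (B.8), Lemma B.2 and (B.4) show that the output is not $\varepsilon$-stationary. The same holds after averaging over the method's seed. Hence some fixed $U$ and some fixed auxiliary randomness make the method fail with probability at least $9/10$. This contradicts the hypothesis.

We conclude that (B.5) is false, that is, $T+2w(T_{\rm full}+1)\ge mK/4$. By (B.3), $2w\le mK/8$, and so
$$T+4\sqrt c\;T_{\rm full}\ge mK/8=\Omega(\sqrt{c\kappa}\,E).$$
Since $c\ge(r+c)/2$, this proves (6). □

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

A method of period $p$ has $T_{\rm full}\le T/p$. Inequality (6) therefore gives
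$$T\ge\tfrac{c_0}2\min\{p,\sqrt{r+c}\,\}\,T_\star .$$
Conversely, $\kappa\ge(pM)^2$ gives $pME\le T_\star$. The better of the two bounds in Theorem 1, with $\zeta=1/2$, is then $O(\iota^3\min\{p,\sqrt{r+c}\}T_\star)$. □

### C.2 Proof of Corollary 2

**(a)** Let $D$ multiply the two parameter groups by $L_{\rm mu}^{-1/2}$ and $L_{\rm sg}^{-1/2}$, respectively. The Hessian form of $f\circ D$ is bounded in absolute value by $2\|V\|^2$. By polarization, $f\circ D$ satisfies Assumption 1 with constant $4$.

Apply Lemma A.2 to $f\circ D$ and undo the scaling. This gives a preconditioner $P\succeq H$ whose two parts have costs $O(\iota^2L_{\rm mu})$ and $O(\iota^2L_{\rm sg})$. The max-norm part is diagonal, so it is already local. Localize only the spectral part. Then
$$\operatorname{cost}(\bar P)=O\big(\iota^2((r+c)L_{\rm mu}+L_{\rm sg})\big),$$
and the arguments of Appendices A.3 and A.4 apply unchanged.

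**(b)** The objective in Appendix B depends only on one spectral layer. For $p\ge\sqrt{r+c}$, Theorem 2 therefore gives the lower bound with $(r+c)L_{\rm mu}$ under the square root.

For the other term, take $r=c=1$, smoothness $L_{\rm sg}$ and accuracy $\sqrt3\varepsilon$ in Appendix B. This gives hard functions $f_0$ of a single Euclidean vector in $\mathbb R^{n_0}$, even when every step is full.

There is a four-wise independent uniform distribution on $\{\pm1\}^{n_0}$ given by a list of $d'=O(n_0^2)$ vectors (Alon et al., 1986). Let $\Theta$ have these vectors, divided by $d'$, as its columns. The second and fourth moments give
$$\|v\|_2/\sqrt3\le\|\Theta^\top v\|_1\le\|v\|_2 .$$
By duality, $\|\Theta x\|_2\le\|x\|_\infty$.

Let $x$ consist of $d'$ entries of a max-norm layer, and put $f(X)=f_0(\Theta x)$. This function satisfies the assumptions. An $\varepsilon$-stationary point of $f$ yields a $\sqrt3\varepsilon$-stationary point of $f_0$, and each query to $f$ can be answered with one query to $f_0$. Hence $\Omega(\Delta L_{\rm sg}^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ steps are necessary. The larger of the two lower bounds is $\Omega(T_{\rm mix})$. □
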